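# A SECOND-ORDER MISTAKE BOUND IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Perceptron algorithm of Cesa-Bianchi, Conconi, and Gentile has a mistake bound governed by a log-determinant of the data, a quantity tied to Euclidean geometry. We extend this bound to every Banach space with unconditional martingale differences (UMD). The determinant becomes the volume of a convex body determined by the mistaken instances. The only other change is one constant depending on the norm, and in Hilbert space the original bound is recovered exactly. At the cost of a factor 8 in the second-order term, the margins appearing in the bound can also be truncated. Consequently, on every bounded subset of a UMD space, the optimal mistake bound for separable data is at most a logarithmic factor times the ordinary fat-shattering dimension at a proportional margin. The general strategy is not computationally efficient. For $n\times n$ matrix instances and classifiers of bounded trace norm we give a polynomial-time algorithm whose constant has order $\ln n$, and we prove that this order is optimal.

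**Key words.** pattern classification, mistake bounds, UMD spaces, trace norm

**AMS subject classifications.** 68Q32, 68W40, 46B09

## 1. Introduction.

A linear classification problem can be easy for two different reasons. The instances may be strongly correlated, or the target may be small in a norm that expresses its structure, such as the trace norm of a low-rank matrix. In the mistake bound model [14], these two properties have mostly been exploited by separate families of algorithms.

Correlation is exploited by the second-order Perceptron algorithm of Cesa-Bianchi, Conconi, and Gentile [2], whose bound depends on the eigenvalues of the data through a log-determinant. Later work has refined the update and its tuning [3, 16, 18], and related bounds hold for Bayesian prediction with Gaussian processes [12]. These spectral bounds measure the target in a norm coming from an inner product.

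Other norms are handled by Winnow [14], the $p$-norm algorithms [9], their matrix versions [13], and mirror descent in general [23]. Their bounds are first-order: they grow polynomially with the size of the instances even when the data lie in a plane. The result closest to ours is due to Foster, Rakhlin, and Sridharan [5]. In any UMD space they bound the regret, up to logarithmic factors, by the Rademacher complexity of the observed instances. In Hilbert space that complexity reflects only the trace of the correlation matrix, so this bound is first-order too.

Combining second-order and dual-norm methods was posed as an open problem in [2, section 6]. Gentile, Vitale, and Brotto [10] proposed an algorithm of this kind and analyzed it through the margin of a transformed sequence of examples. Rakhlin and Sridharan [19] obtained fast regression rates for arbitrary classes, in terms of sequential complexities that involve a supremum over trees of instances.

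In this paper we prove a second-order mistake bound in every UMD space. This class includes the $L_p$ spaces and the Schatten classes for $1<p<\infty$, together with their subspaces and quotients. The bound involves only the instances on which mistakes were made. It contains the main theorem of [2] as its Hilbert space case, and it tends to a bound of the type found in [5] as its parameter grows. We then give an efficient algorithm for the trace norm. On a simple family of matrix problems this algorithm makes $O(\ln^2 n)$ mistakes, whereas the Euclidean guarantees and the first-order guarantees are both polynomial in $n$.

## 2. Determinants and volumes.

Let $\boldsymbol x_1,\dots,\boldsymbol x_m$ be the instances on which the second-order Perceptron algorithm with parameter $a>0$ errs, and let $G$ be their Gram matrix. Theorem 3.1 of [2] states that, for every $\gamma>0$ and every Euclidean unit vector $\boldsymbol u$,

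$$
m\le \frac{D_\gamma(\boldsymbol u;\mathcal S)}{\gamma}+\frac1\gamma\sqrt{(a+\lambda_{\boldsymbol u})\,\ln\det(I+G/a)}. \tag{2.1}
$$

Here $D_\gamma$ is the cumulative hinge loss and $\lambda_{\boldsymbol u}=\sum_t\langle \boldsymbol u,\boldsymbol x_t\rangle^2$.

Now let the instances lie in a nonzero real Banach space $E$ with norm $\|\cdot\|$, and the classifiers in its dual $E^*$ with norm $\|\cdot\|_*$. Write $X^\top\boldsymbol u=(\langle\boldsymbol u,\boldsymbol x_t\rangle)_{t\le m}\in\mathbb R^m$, and let $B_2^m$ be the Euclidean unit ball. We define

$$
K_a=\bigl\{X^\top\boldsymbol u+\boldsymbol\theta:\ a\|\boldsymbol u\|_*^2+\|\boldsymbol\theta\|_2^2\le1\bigr\},\qquad
\Lambda_a(\boldsymbol x_1,\dots,\boldsymbol x_m)=2\ln\frac{\operatorname{vol}K_a}{\operatorname{vol}B_2^m},
$$

with $\Lambda_a=0$ for the empty sequence. The body $K_a$ is the unit ball of the norm on $\mathbb R^m$ whose square is

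$$
J(\boldsymbol y)=\inf_{\boldsymbol u}\bigl(a\|\boldsymbol u\|_*^2+\|\boldsymbol y-X^\top\boldsymbol u\|_2^2\bigr).
$$

Integration over the level sets of $J$ gives

$$
e^{\Lambda_a/2}=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-J(\boldsymbol y)/2}\,d\boldsymbol y. \tag{2.2}
$$

In Hilbert space $J(\boldsymbol y)=\boldsymbol y^\top(I+G/a)^{-1}\boldsymbol y$, so $\Lambda_a=\ln\det(I+G/a)$.

The integral (2.2) is a penalized version of the Wills functional, whose role in Gaussian universal coding was studied by Mourtada [17]. The next lemma, proved in Appendix A, adapts known properties of that functional.

LEMMA 2.1. *The quantity $\Lambda_a$ has the following properties.*

1. *It is unchanged when a zero instance is appended.*
2. *It does not increase when each $\boldsymbol x_t$ is multiplied by some $c_t\in[-1,1]$. In particular, it does not depend on the signs of the instances.*
3. *If $\{X^\top\boldsymbol u:\|\boldsymbol u\|_*\le1\}$ is covered by $N$ Euclidean balls of radius $\tau\sqrt m$, then $\Lambda_a\le2\ln N+2m\tau\sqrt{m/a}$.*

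We also need a constant describing the norm. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are uniform random signs and $g_1,g_2,\dots$ are standard Gaussian variables, all independent. A sequence is *predictable* if its $t$th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Every $E^*$-valued function $\boldsymbol u$ of $m$ signs has a unique expansion $\boldsymbol u=\mathbb E\boldsymbol u+\sum_t\varepsilon_t\boldsymbol h_t$ with $(\boldsymbol h_t)$ predictable. Let $\beta\ge1$ be the least constant such that, for all $m$ and all such $\boldsymbol u$,

$$
\mathbb E\Bigl\|\sum_t g_t\boldsymbol h_t\Bigr\|_*^2\le\beta^2\,\mathbb E\|\boldsymbol u\|_*^2. \tag{2.3}
$$

This is a Gaussian version of a constant introduced by Garling [8]. In Hilbert space $\beta=1$, by orthogonality.

Let $\operatorname{umd}(E)$ be the least constant that bounds the factor by which changing the signs of the differences of an $E$-valued martingale can increase its $L_2$ norm. The space is UMD if this constant is finite. We check in Appendix A that

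$$
\beta\le3\operatorname{umd}(E). \tag{2.4}
$$

It is known [11, 20] that $\operatorname{umd}(E)=O(\max\{p,p/(p-1)\})$ for $L_p$ and for the Schatten $p$-class when $1<p<\infty$. For $\ell_p^n$ and for $n\times n$ matrices with the Schatten $p$-norm, it is $O(\ln n)$ uniformly in $1\le p\le\infty$.

**Learning model and notation.** In trial $t$ the learner sees $\boldsymbol x_t\in E$, predicts $\widehat y_t\in\{-1,+1\}$, and then receives the label $y_t$. The finite sequence $\mathcal S$ of examples is arbitrary. We write $\mathcal M$ for the set of mistaken trials and $m=|\mathcal M|$. For $\boldsymbol u\in E^*$ and $\gamma>0$, put

$$
D_\gamma(\boldsymbol u;\mathcal S)=\sum_t\max\{0,\gamma-y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\},
$$

$$
\lambda_{\boldsymbol u}=\sum_{t\in\mathcal M}\langle\boldsymbol u,\boldsymbol x_t\rangle^2,\qquad
\lambda_{\boldsymbol u,\gamma}=\sum_{t\in\mathcal M}\bigl(\min\{\gamma,y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\}\bigr)^2.
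$$

In a mistake bound, $\Lambda_a$ is always evaluated on $(\boldsymbol x_t)_{t\in\mathcal M}$. We set $\operatorname{SGN}(0)=1$.

Section 3 presents the general strategy and its consequence for arbitrary domains. Section 4 treats the trace norm, and section 5 gives an example and a lower bound. Open problems are listed in section 6, and the longer proofs are in the appendices.

## 3. Second-order prediction, general form.

The strategy has two versions, $i=1,2$, specified by

$$
\psi_1(s)=2s-s^2,\quad C_1=1,\qquad\qquad \psi_2(s)=\psi_1(\min\{s,1\}),\quad C_2=64.
$$

For a finite sequence $\mathcal Z=(\boldsymbol z_1,\dots,\boldsymbol z_k)$ in $E$, let

$$
P_i(\mathcal Z)=\sup_{\boldsymbol u\in E^*}\Bigl(\sum_{s=1}^k\psi_i(\langle\boldsymbol u,\boldsymbol z_s\rangle)-a\beta^2\|\boldsymbol u\|_*^2\Bigr)-C_i\Lambda_a(\mathcal Z).
$$

This is finite because $\psi_i\le1$. The learner aims to keep $P_i$ nonpositive on its sequence of signed mistaken instances. Following Burkholder's method [1], as used for on-line learning in [5, 6], we define

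$$
V_i(\mathcal Z)=\sup\ \mathbb E\,P_i(\mathcal Z,\varepsilon_1\boldsymbol x'_1,\dots,\varepsilon_\ell\boldsymbol x'_\ell),
$$

where the supremum is over all $\ell\ge0$ and all predictable sequences $(\boldsymbol x'_t)$ in $E$. The strategy is shown in Figure 3.1. It is deterministic and mistake driven, and it needs no bound on the instances or on the number of trials.

> **Parameters:** $a>0$, $i\in\{1,2\}$.
> **Initialization:** $\mathcal Z$ is empty.
> **For** $t=1,2,\dots$:
> 1. receive $\boldsymbol x_t$;
> 2. predict $+1$ if $V_i(\mathcal Z,-\boldsymbol x_t)\le V_i(\mathcal Z,\boldsymbol x_t)$, and $-1$ otherwise;
> 3. receive $y_t$ and, on a mistake, append $y_t\boldsymbol x_t$ to $\mathcal Z$.

FIG. 3.1. *The second-order strategy for a general norm.*

### 3.1. Analysis.

Our main result is the following theorem, whose proof is in Appendix B.

THEOREM 3.1. *Let $E$ be a Banach space with $\beta<\infty$, and let $a>0$. On any finite sequence $\mathcal S$ of examples, the strategy of Figure 3.1 with $i=1$ satisfies*

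$$
m\le\inf_{\gamma>0}\ \inf_{\|\boldsymbol u\|_*\le1}\left(\frac{D_\gamma(\boldsymbol u;\mathcal S)}\gamma+\frac1\gamma\sqrt{(a\beta^2+\lambda_{\boldsymbol u})\,\Lambda_a}\right), \tag{3.1}
$$

*and the strategy with $i=2$ satisfies*

$$
m\le\inf_{\gamma>0}\ \inf_{\|\boldsymbol u\|_*\le1}\left(\frac{D_\gamma(\boldsymbol u;\mathcal S)}\gamma+\frac8\gamma\sqrt{(a\beta^2+\lambda_{\boldsymbol u,\gamma})\,\Lambda_a}\right). \tag{3.2}
$$

We make three observations.

First, in Hilbert space $\beta=1$ and $\Lambda_a=\ln\det(I+G/a)$. Thus (3.1) is exactly (2.1).

Second, for $\boldsymbol g=(g_1,\dots,g_m)$ we have $\|\boldsymbol g\|_2^2-J(\boldsymbol g)\le\|\sum_tg_t\boldsymbol x_t\|^2/a$. By (2.2), for fixed instances,

$$
\limsup_{a\to\infty}\ (a\beta^2+\lambda_{\boldsymbol u})\Lambda_a\le\beta^2\,\mathbb E\Bigl\|\sum_tg_t\boldsymbol x_t\Bigr\|^2.
$$

A bound in terms of the empirical Gaussian complexity, of the type proved in [5], is therefore a limiting case of (3.1). For finite $a$, Lemma 2.1(3) shows that the large-scale shape of the data costs only the logarithm of a covering number.

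Third, $\lambda_{\boldsymbol u,\gamma}\le\lambda_{\boldsymbol u}$ always holds. If $\boldsymbol u$ separates instances of norm at most $R$ with margin $\gamma$, then $\lambda_{\boldsymbol u,\gamma}=\gamma^2m$, while $\lambda_{\boldsymbol u}$ can be as large as $R^2m$. In Hilbert space it was already known that Bayesian methods avoid paying for large correct margins [12]. Inequality (3.2) obtains this in all UMD spaces, and it is what the next application needs.

### 3.2. Mistake bounds on an arbitrary domain.

Fix a set $\mathcal X\subset E$ of instances of norm at most $R$. Call a labeled sequence *$\gamma$-separable* if some $\boldsymbol u$ with $\|\boldsymbol u\|_*\le1$ has $y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\ge\gamma$ for all $t$. The fat-shattering dimension $\operatorname{fat}(\gamma)$ is the largest number of points of $\mathcal X$ all of whose labelings are $\gamma$-separable. Let $\operatorname{opt}(\gamma)$ be the best mistake bound of a deterministic learner on $\gamma$-separable sequences from $\mathcal X$.

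The first quantity governs statistical learning, and in general it does not control the second. For the threshold vectors of section 5, viewed in $\ell_\infty^n$, one has $\operatorname{fat}(\gamma)=O(1/\gamma)$, while $\operatorname{opt}(1)$ is unbounded as $n$ grows. In a UMD space such a gap cannot occur on any domain.

COROLLARY 3.2. *There are absolute constants $c,C>0$ such that, whenever $\beta<\infty$, every such $\mathcal X$ and every $0<\gamma\le R$ satisfy*

$$
\operatorname{fat}(\gamma)\le\operatorname{opt}(\gamma)\le C\operatorname{fat}(c\gamma/\beta)\,\ln\frac{2\beta R}\gamma.
$$

The proof is in Appendix C. The logarithm cannot be dropped. On a circle of radius $R$ in the Euclidean plane, $\operatorname{fat}\le2$ at all scales, while bisection forces order $\ln(R/\gamma)$ mistakes.

## 4. Second-order Perceptron with trace norm.

We know no efficient way to evaluate $V_i$ in general. This section gives an efficient algorithm when $E$ is the space of symmetric $n\times n$ matrices with the spectral norm $\|\cdot\|$. Here $\langle\boldsymbol u,\boldsymbol x\rangle=\operatorname{tr}(\boldsymbol u\boldsymbol x)$, and $\|\cdot\|_*$ is the trace norm. We write $\|\cdot\|_F$ for the Frobenius norm.

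The algorithm represents each instance as a linear combination of stored instances plus a residual. It splits the residual among $L+1$ levels, where $L=\lceil\log_2n\rceil$, and runs the classical Perceptron rule on the coefficients and the pieces of the residual. Level $k$ accumulates its pieces in a matrix $\rho_k$. Once an eigenvalue of $\rho_k$ becomes large, its eigenvector is closed to further contributions at that level. This device is modeled on Cuculescu's projections for noncommutative martingales [4, 20].

The run is divided into epochs, each with a budget $B$. The current matrices $\rho_0,\dots,\rho_L$ determine the following objects for $0\le k\le L$:

- $S_k$ is the span of the eigenvectors of $\rho_k$ whose eigenvalues exceed $3\sqrt{aB}$ in absolute value.
- $\Pi_k$ is the orthogonal projection onto $(S_0+\dots+S_k)^\perp$, and $\Pi_{L+1}=0$.
- $T_k\boldsymbol r=\Pi_k\boldsymbol r\Pi_k-\Pi_{k+1}\boldsymbol r\Pi_{k+1}$.

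Finally, put $d_k=2^{-k-2}$ and $Q(\boldsymbol r)=\sum_{k=0}^Ld_k\|T_k\boldsymbol r\|_F^2$.

> **Parameter:** $a>0$.
> **Initialization:** $B=0$; open an epoch. Opening an epoch empties the list $\boldsymbol z_1,\dots,\boldsymbol z_\ell$ and the vector $\boldsymbol\alpha\in\mathbb R^\ell$, and sets $Z=0$ and all $\rho_k=0$.
> **For** $t=1,2,\dots$:
> 1. receive $\boldsymbol x_t$;
> 2. minimize $f=\|\boldsymbol b\|_2^2+c^2+Q(\boldsymbol r)/a$ over $(\boldsymbol b,c,\boldsymbol r)$, subject to
> $$\boldsymbol x_t=\sum_{s\le\ell}b_s\boldsymbol z_s+c\,\boldsymbol x_t+\boldsymbol r,\qquad\|\boldsymbol r\|\le\sqrt{aB};$$
> 3. predict $\widehat y_t=\operatorname{SGN}\bigl(\boldsymbol\alpha^\top\boldsymbol b+a^{-1}\sum_kd_k\langle\rho_k,T_k\boldsymbol r\rangle\bigr)$ and receive $y_t$;
> 4. if $\widehat y_t\ne y_t$, then:
>    - (a) if $Z+f>B$, set $B\leftarrow\max\{2B,\ \|\boldsymbol x_t\|^2/(a+\|\boldsymbol x_t\|^2)\}$, open a new epoch, and redo step 2;
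>    - (b) append $y_t\boldsymbol x_t$ to the list and set, simultaneously,
> $$\boldsymbol\alpha\leftarrow(\boldsymbol\alpha+y_t\boldsymbol b,\ c),\qquad\rho_k\leftarrow\rho_k+y_tT_k\boldsymbol r\ \ (0\le k\le L),\qquad Z\leftarrow Z+f.$$

FIG. 4.1. *The second-order Perceptron algorithm with trace norm.*

The bound for this algorithm can be stated through eigenvalues. Let $\mathcal Q$ be the set of positive semidefinite quadratic forms $Q'$ on $E$ with $Q'(\boldsymbol x)\le\|\boldsymbol x\|^2$ for all $\boldsymbol x$. Let $G_{Q'}$ be the Gram matrix of the mistaken instances under $Q'$, and define

$$
\Lambda_a^\circ=\max_{Q'\in\mathcal Q}\ln\det(I+G_{Q'}/a).
$$

Then $\Lambda_a^\circ\le\Lambda_a$. Indeed, if $Q'(\boldsymbol x)=\|\Phi\boldsymbol x\|_2^2$, then $\|\Phi^\top\boldsymbol w\|_*\le\|\boldsymbol w\|_2$, so $K_a$ contains the corresponding ellipsoid for the Euclidean instances $\Phi\boldsymbol x_t$. Appendix D proves the following.

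THEOREM 4.1. *On any finite sequence $\mathcal S$ of examples, the algorithm of Figure 4.1 satisfies*

$$
m\le\inf_{\gamma>0}\ \inf_{\|\boldsymbol u\|_*\le1}\left(\frac{D_\gamma(\boldsymbol u;\mathcal S)}\gamma+\frac1\gamma\Bigl(25(L+1)\sqrt a+2\sqrt{\lambda_{\boldsymbol u}}\Bigr)\sqrt{\Lambda_a^\circ}\right).
$$

Step 2 is a convex quadratic program in $\ell+1\le m+1$ variables with one spectral norm constraint. It is always feasible, by taking $c=1$ and the other variables zero. A mistake requires in addition $L+1$ eigendecompositions and the associated projections. With the usual conventions for semidefinite programming and eigenvalue computation, the time per trial is polynomial in $n$ and $m$.

By the Hahn–Banach theorem, Theorem 4.1 with $\Lambda_a$ in place of $\Lambda_a^\circ$ also holds for every space with a given isometric embedding into $E$. This covers rectangular matrices, through their symmetric dilations, and every norm of the form $\|\sum_jx_jA_j\|$ with fixed symmetric matrices $A_j$. Diagonal matrices give the setting of Winnow.

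## 5. A toy problem and a lower bound.

Suppose that each instance is a symmetric matrix of spectral norm at most $R\ge1$, lying within spectral distance 1 of an unknown subspace of dimension $d\ge1$. Suppose also that some $\boldsymbol u$ with $\|\boldsymbol u\|_*\le1$ has all its margins in $[\gamma,2\gamma]$.

For $Q'\in\mathcal Q$, every eigenvalue of $G_{Q'}$ is at most $mR^2$. By the Eckart–Young theorem, the eigenvalues beyond the $d$ largest sum to at most $m$. Hence

$$
\Lambda_a^\circ\le d\ln(1+mR^2/a)+m/a.
$$

Take $a=72$ and write $\kappa=25(L+1)$. If $m\ge18\kappa^2/\gamma^2$, then Theorem 4.1 gives $m\le36\Lambda_a^\circ$, and so $m\le72d\ln(1+mR^2)$. In either case, for $n\ge2$,

$$
m=O\bigl(\gamma^{-2}\ln^2n+d\ln(2dR)\bigr).
$$

For $\gamma=d=1$ and $R=n$ this is $O(\ln^2n)$. The first-order guarantee for the trace norm [13] is of order $\gamma^{-2}R^2\ln n=n^2\ln n$.

A deterministic guarantee that depends only on $\|\boldsymbol u\|_F$, the margins, and the Frobenius Gram matrix must allow $n$ mistakes on this family when $n$ is a power of two. To see this, take the $n$ diagonal matrices formed from the rows of a Hadamard matrix, labeled by one of its columns. This sequence belongs to the family. Every other labeling is realized by $\boldsymbol u=n^{-1}\sum_ty_t\boldsymbol x_t$ with the same Frobenius norm and the same margins, and one of these labelings contradicts every prediction.

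We next show that the constants in Theorems 3.1 and 4.1 have the right order for the $p$-norms and the Schatten $p$-norms with $p\ge2$.

PROPOSITION 5.1. *For every $C\ge1$ there is $c>0$ with the following property. Let $n\ge2$ and $2\le p\le\infty$, and let $E$ be $\ell_p^n$ or the symmetric $n\times n$ matrices with the Schatten $p$-norm. Suppose that for every $a>0$ some deterministic learner satisfies (3.1) with $\beta$ replaced by $\kappa>0$ and the square root multiplied by $C$. Then $\kappa\ge c\min\{p,\ln n\}$.*

*Proof.* Diagonal matrices reduce the second case to the first. Let $k=\lfloor\min\{p,\log_2n\}\rfloor$. Define the threshold vector $\boldsymbol x^{(i)}$ to equal $+1$ in coordinates $j\le i$, $-1$ in coordinates $i<j\le2^k$, and $0$ elsewhere. Bisection forces $k$ mistakes on such vectors, with labels realized at margin exactly 1 by a coordinate vector. For $a=k/\kappa^2$ the assumed bound gives $k\le C\sqrt{2k\Lambda_a}$, that is, $\Lambda_a\ge k/(2C^2)$.

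Sort the $k$ instances by their thresholds. If $\|\boldsymbol u\|_*\le1$, then the first $2^k$ coordinates of $\boldsymbol u$ have $\ell_1$ norm at most $2^{k/p}\le2$. So the sequence $X^\top\boldsymbol u$ starts in $[-2,2]$ and has total variation at most 4. It is therefore the difference of two nondecreasing sequences with values in $[0,6]$.

Fix $\eta>0$ and round both sequences down to multiples of $\tau=6/(\eta k)$. This changes each entry of the difference by at most $\tau$. The number of possible results is at most $\binom{k+j}{j}^2$, where $j=\lfloor\eta k\rfloor$. Lemma 2.1(3) gives

$$
\Lambda_a\le4\eta k\ln(e+e/\eta)+12\kappa/\eta.
$$

Choose $\eta$, depending only on $C$, so that the first term is at most $k/(4C^2)$. Then $\kappa\ge\eta k/(48C^2)$. □

## 6. Conclusions and open problems.

We have shown that the second-order Perceptron bound does not require an inner product. With the determinant read as a volume, it holds in every UMD space, and its truncated form relates on-line and statistical learning with a margin on every domain. For the trace norm, a polynomial-time algorithm attains the untruncated bound with a constant of optimal order.

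Three questions remain. First, we do not know which UMD norms admit efficient algorithms; classifiers of bounded spectral norm are a natural next case. Second, our efficient algorithm does not achieve the truncation in (3.2). Third, we have not shown that $\beta<\infty$ is necessary, and it would be interesting to characterize the spaces in which a bound like that of Corollary 3.2 holds.

## Appendix A. Proofs of Lemma 2.1 and (2.4).

Appending a zero instance adds $y_{m+1}^2$ to $J$, so part 1 of the lemma follows from (2.2).

For part 2 we use the convexity argument of Rogers and Shephard [21]. It suffices to scale one instance $\boldsymbol x_s$ by $c$. Fix all coordinates of a point of $K_a$ except the $s$th. The admissible pairs $(\boldsymbol u,\boldsymbol\theta)$ producing these coordinates form a convex set, which does not depend on $c$ and is invariant under $\theta_s\mapsto-\theta_s$. The length of the corresponding chord of $K_a$ is the supremum minus the infimum of $c\langle\boldsymbol u,\boldsymbol x_s\rangle+\theta_s$ over this set. This is a convex and even function of $c$, hence nondecreasing in $|c|$. Integrating over the fixed coordinates proves part 2.

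Under the hypothesis of part 3, $K_a$ is covered by $N$ balls of radius $1+\tau\sqrt{m/a}$. Comparing volumes and using $\ln(1+s)\le s$ proves the claim.

For (2.4) we use the identity $\operatorname{umd}(E^*)=\operatorname{umd}(E)$ and Garling's decoupling inequality [7] (see also [11, section 4.4]). The inequality states that if $W,W'$ are independent Brownian motions and $\phi$ is a square integrable process, predictable for $W$, with values in a finite-dimensional subspace of $E^*$, then

$$
\mathbb E\Bigl\|\int\phi\,dW'\Bigr\|_*^2\le\operatorname{umd}(E)^2\ \mathbb E\Bigl\|\int\phi\,dW\Bigr\|_*^2.
$$

Realize the signs $\varepsilon_t$ as the successive unit displacements of $W$, and let $\sigma_t$ be their durations. The signs and the durations are all independent, with $\mathbb E\sigma_t=1$ and $\mathbb E\sigma_t^2=5/3$. Hölder's inequality gives $(\mathbb E\sqrt{\sigma_t})^2\ge3/5$.

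Let $\phi=\boldsymbol h_t$ during the $t$th displacement, and $\phi=0$ after the $m$th. Then $\int\phi\,dW=\boldsymbol u-\mathbb E\boldsymbol u$, while $\int\phi\,dW'$ is distributed as $\sum_t\sqrt{\sigma_t}g_t\boldsymbol h_t$. Jensen's inequality in the durations yields

$$
\tfrac35\,\mathbb E\Bigl\|\sum_tg_t\boldsymbol h_t\Bigr\|_*^2\le4\operatorname{umd}(E)^2\,\mathbb E\|\boldsymbol u\|_*^2,
$$

which implies (2.4). □

## Appendix B. Proof of Theorem 3.1.

The proof bounds the contribution of each trial by one row of a triangular array. The first lemma bounds the whole array by a volume.

LEMMA B.1. *Let $\boldsymbol x_1,\dots,\boldsymbol x_m\in E$ and $\boldsymbol h_1,\dots,\boldsymbol h_m\in E^*$ be fixed, and put $M_{st}=\langle\boldsymbol h_t,\boldsymbol x_s\rangle$. Then*

$$
\sum_{s=1}^m\Bigl(2M_{ss}-\sum_{t\ge s}M_{st}^2\Bigr)\le\Lambda_a(\boldsymbol x_1,\dots,\boldsymbol x_m)+a\,\mathbb E\Bigl\|\sum_tg_t\boldsymbol h_t\Bigr\|_*^2.
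$$

*Proof.* Let $A$ be the lower triangular matrix with unit diagonal that agrees with $M$ below the diagonal. Since $\det A=1$, a change of variables in (2.2) gives

$$
e^{\Lambda_a/2}=\mathbb E\exp\bigl(\tfrac12\|\boldsymbol g\|_2^2-\tfrac12J(A\boldsymbol g)\bigr).
$$

By Jensen's inequality, $\Lambda_a\ge m-\mathbb EJ(A\boldsymbol g)$. In the infimum defining $J(A\boldsymbol g)$, take $\boldsymbol u=\sum_tg_t\boldsymbol h_t$, for which $X^\top\boldsymbol u=M\boldsymbol g$. This gives

$$
\mathbb EJ(A\boldsymbol g)\le a\,\mathbb E\Bigl\|\sum_tg_t\boldsymbol h_t\Bigr\|_*^2+\|A-M\|_F^2.
$$

The lemma follows because $\|A-M\|_F^2=\sum_s(1-M_{ss})^2+\sum_{s<t}M_{st}^2$. □

The second lemma is needed only for the truncated bound.

LEMMA B.2. *Let $Y=\mu+\sum_k\varepsilon_ke_k$ be a finite sum with $\mu$ constant and $(e_k)$ real and predictable. Put $\Sigma=\sum_ke_k^2$. There is a function $c$ of the signs, with values in $[0,1/16]$, such that*

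$$
\mathbb E\psi_2(Y)\le64\,\mathbb E\bigl[2c\mu-c^2(\mu^2+\Sigma)\bigr].
$$

*Proof.* If $\mathbb E\psi_2(Y)\le0$, take $c=0$. Otherwise write $Y=Y'+Y''$, where $Y'=\min\{Y,1\}$ and $Y''\ge0$. Expand both parts as $Y$ is expanded, and mark their means, coefficients, and sums of squares by the same primes.

Since $\psi_2(Y)=2Y'-(Y')^2$ has positive mean,

$$
\mathbb E\Sigma'\le\mathbb E(Y')^2<2\mu'.
$$

In particular, $\mu=\mu'+\mu''>0$. Put $\nu=\min\{\mu,1\}$ and $\eta=\sqrt\nu/(2\mu)$. Then

$$
\mathbb E\psi_2(Y)\le2\mu'\le2\nu,\qquad\eta\le\frac1{2\mu},\qquad\eta^2\le\frac1{4\mu}.
$$

Averaging over the signs one at a time, from last to first, shows that

$$
\mathbb E\,\frac{e^{-\eta Y''}}{\prod_k\cosh(\eta e''_k)}=e^{-\eta\mu''}.
$$

The numerator is at most 1 and the denominator is at least $1+\eta^2\Sigma''/2$. Therefore $\mathbb E(1+\eta^2\Sigma''/2)^{-1}\ge1-\eta\mu''$.

We have $\Sigma\le2\Sigma'+2\Sigma''$, and $(1+v+w)^{-1}\ge(1+w)^{-1}-v$ for $v,w\ge0$. It follows that

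$$
\mathbb E\,\frac1{1+\eta^2\Sigma/4}\ge1-\eta\mu''-\eta^2\mu'\ge\frac12. \tag{B.1}
$$

Now set

$$
c=\frac{\nu\mu}{16\mu^2+\nu\Sigma}=\frac\nu{16\mu}\cdot\frac1{1+\eta^2\Sigma/4}.
$$

Then $c\le1/16$ and $c(\mu^2+\Sigma)\le\mu$, so $2c\mu-c^2(\mu^2+\Sigma)\ge c\mu$. By (B.1), $64\,\mathbb E[c\mu]\ge2\nu\ge\mathbb E\psi_2(Y)$. □

**The initial value.** We claim that $V_i(\emptyset)\le0$. Let $(\boldsymbol x_s)_{s\le m}$ be predictable, and let $\boldsymbol u=\mathbb E\boldsymbol u+\sum_t\varepsilon_t\boldsymbol h_t$ be any $E^*$-valued function of the $m$ signs. Put

$$
\boldsymbol u_{s-1}=\mathbb E\boldsymbol u+\sum_{t<s}\varepsilon_t\boldsymbol h_t,\qquad M_{st}=\langle\boldsymbol h_t,\boldsymbol x_s\rangle,\qquad Y_s=\langle\boldsymbol u,\varepsilon_s\boldsymbol x_s\rangle.
$$

Then

$$
Y_s=M_{ss}+\varepsilon_s\langle\boldsymbol u_{s-1},\boldsymbol x_s\rangle+\sum_{t>s}\varepsilon_t(\varepsilon_sM_{st}).
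$$

Conditionally on $\varepsilon_1,\dots,\varepsilon_{s-1}$, this is an expansion as in Lemma B.2, with

$$
\mu=M_{ss},\qquad\mu^2+\Sigma\ge\sum_{t\ge s}M_{st}^2. \tag{B.2}
$$

For $i=1$, orthogonality of the terms of the expansion and (B.2) give

$$
\mathbb E\psi_1(Y_s)\le\mathbb E\Bigl[2M_{ss}-\sum_{t\ge s}M_{st}^2\Bigr].
$$

Sum over $s$, apply Lemma B.1 for each fixed value of all the signs, and then apply (2.3). We obtain

$$
\mathbb E\sum_s\psi_1(Y_s)\le\mathbb E\Lambda_a+a\beta^2\,\mathbb E\|\boldsymbol u\|_*^2. \tag{B.3}
$$

For $i=2$, Lemma B.2 applied conditionally, together with (B.2), gives functions $c_s\in[0,1/16]$ of the signs such that

$$
\mathbb E\psi_2(Y_s)\le64\,\mathbb E\Bigl[2c_sM_{ss}-c_s^2\sum_{t\ge s}M_{st}^2\Bigr].
$$

For each fixed value of all the signs, apply Lemma B.1 to the vectors $16c_s\boldsymbol x_s$ and $\boldsymbol h_t/16$. By Lemma 2.1(2), the scaling of the instances does not increase $\Lambda_a$. With (2.3) this gives

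$$
\mathbb E\sum_s\psi_2(Y_s)\le64\,\mathbb E\Lambda_a+\tfrac14a\beta^2\,\mathbb E\|\boldsymbol u\|_*^2. \tag{B.4}
$$

For each sign pattern we may choose $\boldsymbol u$ to come arbitrarily close to the supremum in $P_i$. Hence (B.3) and (B.4) imply $\mathbb EP_i(\varepsilon_1\boldsymbol x_1,\dots,\varepsilon_m\boldsymbol x_m)\le0$, which proves the claim.

**The strategy.** Taking $\ell=0$ in the definition of $V_i$ shows that $V_i\ge P_i>-\infty$. Any two continuations of $(\mathcal Z,\boldsymbol x)$ and $(\mathcal Z,-\boldsymbol x)$ can be padded with zero instances to a common length without changing $P_i$. They can then be joined into one continuation of $\mathcal Z$ that starts with $\boldsymbol x$. Therefore

$$
\tfrac12V_i(\mathcal Z,\boldsymbol x)+\tfrac12V_i(\mathcal Z,-\boldsymbol x)\le V_i(\mathcal Z).
$$

In Figure 3.1 a mistake leads to the smaller of the two values on the left. By induction, $P_i(\mathcal Z)\le V_i(\mathcal Z)\le0$ at all times. In other words,

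$$
\sum_{t\in\mathcal M}\psi_i(y_t\langle\boldsymbol u,\boldsymbol x_t\rangle)\le a\beta^2\|\boldsymbol u\|_*^2+C_i\Lambda_a\qquad\text{for all }\boldsymbol u\in E^*. \tag{B.5}
$$

**The mistake bound.** Fix $\gamma>0$ and $\boldsymbol u$ with $\|\boldsymbol u\|_*\le1$. Put $\zeta_t=y_t\langle\boldsymbol u,\boldsymbol x_t\rangle$ if $i=1$, and $\zeta_t=\min\{\gamma,y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\}$ if $i=2$. The function $\psi_2$ is nondecreasing and satisfies $\psi_2\ge\psi_1$. So in both cases (B.5), applied to $\eta\boldsymbol u$ with $\eta>0$, gives

$$
2\eta\sum_{t\in\mathcal M}\zeta_t\le\eta^2\Bigl(a\beta^2+\sum_{t\in\mathcal M}\zeta_t^2\Bigr)+C_i\Lambda_a.
$$

Optimizing over $\eta$ and using $\sum_{t\in\mathcal M}\zeta_t\ge\gamma m-D_\gamma(\boldsymbol u;\mathcal S)$ proves (3.1) and (3.2). □

## Appendix C. Proof of Corollary 3.2.

For the lower bound, present a shattered set and contradict every prediction.

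For the upper bound we use the theorem of Mendelson and Vershynin [15, Theorem 1]. It gives absolute constants $C_0,c_0>0$ such that, for $0<\tau<R$, any class of functions bounded by $R$ has a $\tau$-cover of size at most $(2R/\tau)^{C_0v}$ in $L_2$ of any probability measure. Here $v$ is the largest size of a set that the class shatters with margin $c_0\tau$ around some choice of levels.

Our class is convex and symmetric, so the levels can be taken to be zero: use half the difference of the functions realizing two opposite labelings. Thus $v\le\operatorname{fat}(c_0\tau)$.

Put $\tau=\gamma/(1024\beta)$ and $H=C_0\operatorname{fat}(c_0\tau)\ln(2R/\tau)$. We may assume that $H$ is finite. Run the strategy with $i=2$ and

$$
a=\frac{m_0\gamma^2}{4\beta^2},\qquad\text{where }m_0=\lfloor256H\rfloor+1.
$$

Suppose that it makes $m_0$ mistakes on a sequence separated by $\boldsymbol u$ with margin $\gamma$, and stop at that moment. Lemma 2.1(3) gives

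$$
\Lambda_a\le2H+4m_0\tau\beta/\gamma=2H+m_0/256.
$$

Apply (B.5) to $\boldsymbol u/\gamma$. Every term on its left equals 1, so

$$
m_0\le m_0/4+64\Lambda_a\le m_0/2+128H.
$$

This contradicts the choice of $m_0$. Hence $\operatorname{opt}(\gamma)\le256H$, which has the required form. □

## Appendix D. Proof of Theorem 4.1.

We first record what holds inside an epoch.

LEMMA D.1. *At the opening of an epoch and after each of its updates, the following hold.*

1. $\|\boldsymbol\alpha\|_2^2+a^{-1}\sum_kd_k\|\rho_k\|_F^2\le Z\le B$.
2. $\sum_s\boldsymbol z_s=\sum_s\alpha_s\boldsymbol z_s+\sum_k\rho_k$.
3. *$\|\rho_k\|\le5\sqrt{aB}$ for every $k$.*
4. *$Q\in\mathcal Q$, and no update of the epoch has decreased $Q$ at any point.*

*Proof.* An update changes the left side of part 1 by $f$ plus $2y_t$ times the argument of SGN in step 3. The latter product is nonpositive on a mistake, and it is zero in a newly opened epoch. This proves the first inequality.

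The inequality $Z\le B$ is enforced by step 4(a), except for the update that immediately follows the opening of an epoch in that step. For this update put $\nu=\|\boldsymbol x_t\|^2/(a+\|\boldsymbol x_t\|^2)\le B$. The choice $c=\nu$, $\boldsymbol r=(1-\nu)\boldsymbol x_t$ satisfies $c^2+\|\boldsymbol r\|^2/a=\nu$, so it is feasible. The initial form is $Q(\boldsymbol r)=d_L\|\boldsymbol r\|_F^2\le\|\boldsymbol r\|^2$, so $f\le\nu\le B$. Part 1 follows.

Part 1 and the definition of $S_k$ give

$$
\sum_k2^{-k}\dim S_k\le4/9. \tag{D.1}
$$

(When $B=0$, all $\rho_k$ and all $S_k$ are zero.) In particular, $S_0=\{0\}$ and $\Pi_0=I$, so $\sum_kT_k\boldsymbol r=\boldsymbol r$. Multiplying the linear constraint of step 2 by $y_t$ now shows that an update preserves part 2.

Both $\Pi_k$ and $\Pi_{k+1}$ vanish on $S_k$. So the symmetric matrix $T_k\boldsymbol r$ vanishes on $S_k$ and preserves $S_k^\perp$. Its norm is at most $2\sqrt{aB}$. An update therefore leaves $\rho_k$ unchanged on $S_k$, and gives it norm at most $3\sqrt{aB}+2\sqrt{aB}$ on $S_k^\perp$. This proves part 3 by induction. It also shows that each $S_k$ can only grow during an epoch.

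For part 4, note that the maps $\boldsymbol r\mapsto\Pi_k\boldsymbol r\Pi_k$ are nested orthogonal projections for the Frobenius inner product. With the convention $d_{L+1}=0$, summation by parts gives

$$
Q(\boldsymbol r)=\sum_{k=0}^L(d_k-d_{k+1})\bigl(\|\boldsymbol r\|_F^2-\|\Pi_{k+1}\boldsymbol r\Pi_{k+1}\|_F^2\bigr).
$$

The ranges of the $\Pi_k$ can only shrink, so $Q$ does not decrease. For any orthogonal projection $\Pi$,

$$
\|\boldsymbol r\|_F^2-\|\Pi\boldsymbol r\Pi\|_F^2\le2\|(I-\Pi)\boldsymbol r\|_F^2\le2\operatorname{rank}(I-\Pi)\,\|\boldsymbol r\|^2.
$$

Summing by parts again and using (D.1), we get

$$
\begin{aligned}
Q(\boldsymbol r)&\le2\|\boldsymbol r\|^2\sum_{k=0}^Ld_k\operatorname{rank}(\Pi_k-\Pi_{k+1})\\
&\le2\|\boldsymbol r\|^2\Bigl(\sum_{k<L}d_k\dim S_{k+1}+nd_L\Bigr)\le2\Bigl(\frac29+\frac14\Bigr)\|\boldsymbol r\|^2\le\|\boldsymbol r\|^2.\qquad□
\end{aligned}
$$

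In what follows, $\Lambda_a^\circ$ refers to all the mistakes of the run. Deleting instances or changing their signs does not increase $\det(I+G_{Q'}/a)$.

LEMMA D.2. *If an epoch with budget $B$ is ended by step 4(a), then $B<\Lambda_a^\circ$.*

*Proof.* Let $\boldsymbol z_1,\dots,\boldsymbol z_{\ell+1}$ be the list of the epoch, followed by the signed instance that ends it. For coefficients $b_{js}$ with $s\le j\le\ell+1$, put

$$
\boldsymbol r_j=\boldsymbol z_j-\sum_{s\le j}b_{js}\boldsymbol z_s,\qquad\Gamma(b,Q')=\sum_{s\le j}b_{js}^2+\frac1a\sum_jQ'(\boldsymbol r_j).
$$

Fix $Q'=\|\Phi\,\cdot\|_2^2\in\mathcal Q$, and let $A_j=aI+\sum_{s\le j}(\Phi\boldsymbol z_s)(\Phi\boldsymbol z_s)^\top$. Minimizing over $b$ is a separate ridge regression for each $j$. The determinant calculation of [2, Appendix A] then gives

$$
\min_b\Gamma(b,Q')=\sum_j(\Phi\boldsymbol z_j)^\top A_j^{-1}\Phi\boldsymbol z_j=\sum_j\Bigl(1-\frac{\det A_{j-1}}{\det A_j}\Bigr)\le\ln\frac{\det A_{\ell+1}}{\det A_0}\le\Lambda_a^\circ.
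$$

The set $\mathcal Q$ is compact and convex. The function $\Gamma$ is continuous, convex in $b$, affine in $Q'$, and at least $\sum b_{js}^2$. By the minimax theorem [22], there is a single choice of $b$ with $\Gamma(b,Q')\le\Lambda_a^\circ$ for all $Q'\in\mathcal Q$. Taking $Q'=\langle\boldsymbol u,\cdot\rangle^2$, with $\boldsymbol u$ a norming functional of $\boldsymbol r_j$, shows that $\|\boldsymbol r_j\|^2\le a\Lambda_a^\circ$ for every $j$.

Suppose that $B\ge\Lambda_a^\circ$. Then the representation of $\boldsymbol z_j$ given by this $b$, multiplied by the corresponding label, is feasible in step 2 when that example is processed in this epoch. Let $Q$ be the last form of the epoch. By Lemma D.1(4), it belongs to $\mathcal Q$ and dominates the earlier forms. Hence

$$
Z+f\le\Gamma(b,Q)\le\Lambda_a^\circ\le B,
$$

which contradicts the test in step 4(a). □

Let $B_e$ be the budget of epoch $e$. For every mistaken instance,

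$$
\frac{\|\boldsymbol x_t\|^2}{a+\|\boldsymbol x_t\|^2}\le\ln\bigl(1+\|\boldsymbol x_t\|^2/a\bigr)\le\Lambda_a^\circ,
$$

as one sees by taking for $Q'$ the square of a norming functional of $\boldsymbol x_t$. Together with Lemma D.2, this gives $B_e\le2\Lambda_a^\circ$ for all $e$. Since $B_{e+1}\ge2B_e$,

$$
\sum_eB_e\le4\Lambda_a^\circ,\qquad\sum_e\sqrt{B_e}\le5\sqrt{\Lambda_a^\circ}. \tag{D.2}
$$

Fix $\boldsymbol u$ with $\|\boldsymbol u\|_*\le1$, and let $\lambda_e$ be the part of $\lambda_{\boldsymbol u}$ contributed by the list of epoch $e$. For that list, Lemma D.1 gives

$$
\sum_s\langle\boldsymbol u,\boldsymbol z_s\rangle=\sum_s\alpha_s\langle\boldsymbol u,\boldsymbol z_s\rangle+\sum_k\langle\boldsymbol u,\rho_k\rangle\le\sqrt{B_e\lambda_e}+5(L+1)\sqrt{aB_e}.
$$

Each mistake enters the list of exactly one epoch. Summing over the epochs, and using the Cauchy–Schwarz inequality and (D.2), we obtain

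$$
\gamma m-D_\gamma(\boldsymbol u;\mathcal S)\le\sum_{t\in\mathcal M}y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\le\Bigl(2\sqrt{\lambda_{\boldsymbol u}}+25(L+1)\sqrt a\Bigr)\sqrt{\Lambda_a^\circ}.
$$

Dividing by $\gamma$ proves the theorem. □

## REFERENCES

[1] D. L. Burkholder, *A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional*, Ann. Probab., 9 (1981), pp. 997–1011.

[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile, *A second-order Perceptron algorithm*, SIAM J. Comput., 34 (2005), pp. 640–668.

[3] K. Crammer, A. Kulesza, and M. Dredze, *Adaptive regularization of weight vectors*, Machine Learning, 91 (2013), pp. 155–187.

[4] I. Cuculescu, *Martingales on von Neumann algebras*, J. Multivariate Anal., 1 (1971), pp. 17–27.

[5] D. J. Foster, A. Rakhlin, and K. Sridharan, *ZigZag: A new approach to adaptive online learning*, in Proceedings of the 30th Conference on Learning Theory, 2017.

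[6] D. J. Foster, A. Rakhlin, and K. Sridharan, *Online learning: Sufficient statistics and the Burkholder method*, in Proceedings of the 31st Conference on Learning Theory, 2018.

[7] D. J. H. Garling, *Brownian motion and UMD-spaces*, in Probability and Banach Spaces, Lecture Notes in Math. 1221, Springer, Berlin, 1986, pp. 36–49.

[8] D. J. H. Garling, *Random martingale transform inequalities*, in Probability in Banach Spaces 6, Birkhäuser, Boston, 1990, pp. 101–119.

[9] C. Gentile, *The robustness of the p-norm algorithms*, Machine Learning, 53 (2003), pp. 265–299.

[10] C. Gentile, F. Vitale, and C. Brotto, *On higher-order Perceptron algorithms*, in Advances in Neural Information Processing Systems 20, 2007, pp. 521–528.

[11] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I: Martingales and Littlewood–Paley Theory*, Springer, Cham, 2016.

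[12] S. M. Kakade, M. W. Seeger, and D. P. Foster, *Worst-case bounds for Gaussian process models*, in Advances in Neural Information Processing Systems 18, 2005.

[13] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, *Regularization techniques for learning with matrices*, J. Machine Learning Res., 13 (2012), pp. 1865–1890.

[14] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[15] S. Mendelson and R. Vershynin, *Entropy and the combinatorial dimension*, Invent. Math., 152 (2003), pp. 37–55.

[16] Z. Mhammedi and W. M. Koolen, *Lipschitz and comparator-norm adaptivity in online learning*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[17] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279, 2023.

[18] F. Orabona, K. Crammer, and N. Cesa-Bianchi, *A generalized online mirror descent with applications to classification and regression*, Machine Learning, 99 (2015), pp. 411–435.

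[19] A. Rakhlin and K. Sridharan, *Online non-parametric regression*, in Proceedings of the 27th Conference on Learning Theory, 2014.

[20] N. Randrianantoanina, *Non-commutative martingale transforms*, J. Funct. Anal., 194 (2002), pp. 181–212.

[21] C. A. Rogers and G. C. Shephard, *Some extremal problems for convex bodies*, Mathematika, 5 (1958), pp. 93–102.

[22] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[23] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, in Advances in Neural Information Processing Systems 24, 2011.
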